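# Beyond Estimation: Certifying Nested Risk from Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive reinforcement learning is motivated by safety, yet the value reported by a learned critic is not a safety guarantee. We ask which nested risk criteria admit a lower confidence bound from rollouts that is valid whatever critic or model is supplied, and tight when the right one is supplied. We answer this for every law-invariant monetary risk measure and every discount factor $\gamma\in(0,1)$. With $N$ states, the number of rollouts required is bounded in $N$, of exact order $\sqrt N$, or infinite. We describe the first class by an explicit formula. Each of its members lies between the entropic risks with parameters $\beta$ and $\gamma\beta$, for some $\beta\le0$. Hence the mean and risk-averse exponential utility are the only criteria that can be certified at every discount at a cost independent of the state space. Nested CVaR and risk-seeking exponential utility require order $\sqrt N$ rollouts. For risk-averse exponential utility, we also give a concave critic objective whose expectation is always a lower bound on the true value. Its gap is quadratic in the critic error and has no horizon factor.

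## 1 Introduction

Before a policy is deployed in a high-stakes task, one wants a number that its value exceeds with high probability. For expected return, an average over rollouts provides one (Thomas et al., 2015). The bound does not rely on a critic, and its cost does not depend on the number of states. Nested risk criteria (Ruszczyński, 2010) have no such direct estimate. They apply a nonlinear functional to the transition law at every state, and in a large environment most states are seen at most once.

Jonnalagadda et al. (2026) develop an actor-critic method for the nested entropic criterion and track the sign of several of its approximations. Two of their results motivate this work. First, even with an exact transition model, their Donsker–Varadhan critic underestimates the scaled value $\beta U$ (their Appendix C.2). For a risk-averse agent, $\beta<0$, so it overestimates the value $U$. Second, moving the discount inside their Bellman operator changes the risk parameter from $\beta$ to $\gamma\beta$ (their Appendix B.2). The first result raises the question of whether a critic can be made to err only on the safe side. The second turns out to describe the limits of the answer: every criterion that can be certified at scale lies between two such operators.

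This paper makes three contributions.

- **A trichotomy.** For every law-invariant monetary risk measure, we determine how the cost of certification grows with the number of states (Theorem 1). We assume no convexity or smoothness, and the lower bounds hold for all algorithms.
- **A rigidity theorem.** A continuous nested criterion that never loses value when uncertainty resolves earlier must be close to entropic. We identify all such criteria (Theorem 2).
- **A certified critic.** For risk-averse exponential utility, the certificate is learned by concave maximization on single rollouts. It remains valid under arbitrary misspecification (Theorems 3 and 4).

## 2 Related Work

Finite-sample results for discounted nested risk include generative-model bounds for entropic risk (Mortensen and Talebi, 2025; Bahrami et al., 2026) and for optimized certainty equivalents (Mortensen and Talebi, 2026), and Q-learning rates (Naskar et al., 2026). These are tabular guarantees. With function approximation, Coache et al. (2023) train critics with one-step scoring functions. Murray et al. (2022) and Udovichenko et al. (2025) apply the loss $e^x-1-x$ to a one-step TD error. These methods estimate the value but do not certify it. Our critic applies an exponential loss to accumulated TD errors and has no frozen target.

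Confidence bounds for static risk measures follow from the return distribution (Chandak et al., 2021). For nested risk, Guigues et al. (2023) obtain a one-sided statistical bound along sample paths from Jensen's inequality, which in general leaves a gap. Theorem 1 determines when a rollout-based method can close that gap. Our notion of certification adapts the distribution testers with untrusted proofs of Chiesa and Gur (2018). The $\sqrt N$ upper bound uses their idea of checking a proof by identity testing. The lower bound uses a standard collision argument.

Preference for early resolution of uncertainty originates with Kreps and Porteus (1978). Grant et al. (1998, 2000) relate it to convexity and show that it severely restricts recursive rank-dependent and betweenness models. Ergin and Sarver (2015) represent it by maxima of linear functionals. The closest rigidity result is that of Kupper and Schachermayer (2009), who show that law invariance and exact time consistency force entropic risk. We borrow their idea of a random-walk embedding. Our hypothesis is a discounted inequality, and its solutions form a larger class. The linearization behind our certificates is a discrete form of the variational representation of recursive utility (Geoffard, 1996), which Bo et al. (2026) use as a training signal in continuous time.

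## 3 Nested Risk and Certification

A fixed policy in a finite MDP induces a Markov reward process $(\mathcal S,P,r,s_0)$ with $r:\mathcal S\to[0,R]$. Fix $\gamma\in(0,1)$ and write $U_{\max}=R/(1-\gamma)$.

A *risk measure* is a real function $\rho$ of finitely supported laws on $\mathbb R$. We write $\rho(Y)$ for its value at the law of $Y$. We require $\rho(0)=0$, $\rho(Y+c)=\rho(Y)+c$, and $\rho(Y)\le\rho(Y')$ when $Y\le Y'$. Larger values are better. The nested value is the unique solution $U:\mathcal S\to[0,U_{\max}]$ of
$$U(s)=r(s)+\gamma\,\rho\big(U(s')\mid s\big),\qquad s'\sim P(\cdot\mid s).\tag{1}$$

We call $\rho$ *continuous* if it is continuous on the simplex of laws on each finite set. CVaR and expectiles are continuous. Quantiles, the minimum and the maximum are not.

The entropic risk is $\rho_b(Y)=b^{-1}\log\mathbb E e^{bY}$, with $\rho_0(Y)=\mathbb EY$. For nonconstant $Y$, it increases strictly and continuously from $\min Y$ to $\max Y$ as $b$ runs over $\mathbb R$.

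**Definition 1 (Certifier).** A certifier knows $\rho,\gamma,\mathcal S,r,s_0$, but not $P$. It receives an arbitrary *witness* and $n$ independent trajectories from $s_0$. It may randomize, and it outputs a number $\widehat C$.

- It is *sound* if $\Pr(\widehat C>U(s_0))\le1/3$ for every $P$ and every witness.
- It is *$\varepsilon$-tight* if for every $P$ there is a witness with $\Pr(\widehat C<U(s_0)-\varepsilon)\le1/3$.

Let $n_\rho(N,R,\varepsilon)$ be the least $n$ for which a sound, $\varepsilon$-tight certifier exists for every $(\mathcal S,r,s_0)$ with at most $N$ states and rewards in $[0,R]$.

The witness can be a critic, a feature map, or a complete claimed model. Lower bounds on $n_\rho$ therefore apply to any method that is accurate when its modeling assumptions hold and remains valid when they fail. Without a witness, only the mean can be certified at a cost independent of $N$ (Remark 1).

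**Definition 2 (Quasi-entropic risk).** A risk measure is *$\gamma$-quasi-entropic* if it is the mean, or if there are $\beta<0$ and a family $\mathcal G$ of concave functions $g:(0,\infty)\to(0,\infty)$ such that
$$\rho(Y)=\frac1{\gamma\beta}\log\ \inf_{g\in\mathcal G}\mathbb E\,g\big(e^{\beta Y}\big).\tag{2}$$

Any such family that is closed under $g\mapsto t^{-\gamma}g(t\,\cdot)$ for $t>0$ and has $\inf_g g(1)=1$ defines a risk measure through (2). The single function $x^\gamma$ gives $\rho_{\gamma\beta}$. The family of its tangent lines gives $\rho_\beta$.

**Theorem 1 (Trichotomy).** *For every risk measure $\rho$ and every $\gamma\in(0,1)$, exactly one of the following holds.*

1. *$\rho$ is $\gamma$-quasi-entropic. For each $R$ there is $c$ such that $n_\rho(N,R,\varepsilon)\le c\,\varepsilon^{-c}$ for all $N$ and all $\varepsilon\in(0,1)$.*
2. *$\rho$ is continuous and not $\gamma$-quasi-entropic. For all sufficiently large $R$ and sufficiently small $\varepsilon$, $n_\rho(N,R,\varepsilon)=\Theta(\sqrt N)$ as $N\to\infty$.*
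3. *$\rho$ is discontinuous. For all sufficiently large $N,R$ and sufficiently small $\varepsilon$, $n_\rho(N,R,\varepsilon)=\infty$.*

Appendices B and C prove the lower and upper bounds. The next result connects them.

### 3.1 Early Resolution and the Entropic Band

Write $x+D$ for the shift of a law $D$ by $x$. Call $D$ *favorable* if, for all laws $G$, all $p\in[0,1]$ and all $x\in\mathbb R$,
$$\rho\big((1-p)G+p\,(x+D)\big)\ \ge\ \rho\big((1-p)G+p\,\delta_x\big).\tag{3}$$
For a finite mixture $\bar F=\sum_i\lambda_iF_i$, define the *revelation law*
$$\sum_i\lambda_i\,\delta_{\gamma\rho(F_i)-\gamma\rho(\bar F)}.$$
It describes the change in a state's value when the state reveals which $F_i$ will generate the next value. We say that $\rho$ *prefers early resolution* if every revelation law is favorable.

Rollouts that never repeat a state cannot show whether states carry such information. A criterion that can be certified at scale must therefore never be harmed by it.

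**Theorem 2 (Rigidity).** *A risk measure is continuous and prefers early resolution at discount $\gamma$ if and only if it is $\gamma$-quasi-entropic.*

**Corollary 1.** *Let $\rho$ be in case 1 of Theorem 1.*

*(a) For some $\beta\le0$,*
$$\rho_\beta\le\rho\le\rho_{\gamma\beta}.\tag{4}$$
*In every process, $U$ lies between the nested entropic values with parameters $\beta$ and $\gamma\beta$.*

*(b) If $\rho$ is in case 1 along a sequence of discounts tending to one, then $\rho=\rho_b$ for some $b\le0$.*

*(c) If $\rho$ is positively homogeneous, in particular if it is coherent, then $\rho$ is the mean.*

*(d) Suppose $\rho(Y)=\sup_\eta\{\eta+\mathbb Eu(Y-\eta)\}$ is an optimized certainty equivalent, where $u:\mathbb R\to\mathbb R$ is concave and nondecreasing, $u(0)=0$, and $u(y)\le y$. Then $\rho=\rho_b$ for some $b\le0$.*

Thus CVaR and expectiles other than the mean are in case 2, as is $\rho_b$ for $b>0$. Each $\rho_b$ with $b\le0$ is in case 1 at every discount.

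At a fixed discount, case 1 also contains nonentropic measures. Let $\rho=\sum_jm_j\rho_{b_j}$ be a finite weighted average with all $b_j<0$. Put $\beta=\min_jb_j$, $a_j=b_j/\beta\in(0,1]$ and $X=e^{\beta Y}$. Then
$$e^{\gamma\beta\rho(Y)}=\prod_j(\mathbb EX^{a_j})^{\gamma m_j/a_j}.$$
If $\gamma\sum_jm_j/a_j\le1$, the product is concave in the moments, and its tangent planes have nonnegative coefficients. They give (2) with functions $g(x)=c_0+\sum_jc_jx^{a_j}$.

## 4 Certified Risk-Sensitive Critic

We now take $\rho=\rho_\beta$ with $\beta<0$ and learn the witness from data.

### 4.1 A Concave Certificate

For a critic $v:\mathcal S\to\mathbb R$ and a trajectory, define the accumulated TD error and the certificate by
$$M_t(v)=\frac1\gamma\sum_{j<t}\big(r(s_j)+\gamma v(s_{j+1})-v(s_j)\big),$$
$$C(v)=v(s_0)+(1-\gamma)\sum_{t\ge1}\gamma^t\,\frac{e^{\beta M_t(v)}-1}{\beta}.\tag{5}$$
Since $M_t$ is affine in $v$, $C$ is concave in $v$ on every trajectory. It takes values in $[-\infty,\infty)$. Let $\psi(x)=e^x-1-x\ge0$.

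**Theorem 3 (Exact certificate).** *For every critic $v$,*
$$U(s_0)-\mathbb E\,C(v)\ \ge\ \frac{\gamma}{|\beta|}\,\psi\Big(\frac\beta\gamma\big(U(s_0)-v(s_0)\big)\Big)\ \ge\ 0.$$
*The left side is zero if and only if $v=U$ on all states reachable from $s_0$. If $\|v-U\|_\infty\le\gamma/(4|\beta|)$, then*
$$U(s_0)-\mathbb E\,C(v)\ \le\ \frac{8|\beta|}{\gamma}\,\|v-U\|_\infty^2.$$

In particular, $U(s_0)=\max_v\mathbb E\,C(v)$. There is no relaxation bias, and the objective needs no transition model, ridge term, or second next-state sample.

### 4.2 Linear Function Approximation

Let $T$ be independent of the trajectory, with $\Pr(T=t)=(1-\gamma)\gamma^{t-1}$ for $t\ge1$. For rollouts of length $H$, we use
$$C_H(v)=v(s_0)+\frac\gamma\beta\,\mathbb E_T\big[e^{\beta M_{T\wedge H}(v)}-1\big],\tag{6}$$
where the final prediction $v(s_H)$ in $M_H$ is replaced by $0$. The expectation over $T$ is a sum of $H$ terms.

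Let $v_\theta=\phi^\top\theta$ with $\|\phi(s)\|_2\le1$, and put $\varepsilon_{\rm app}=\min_{\|\theta\|_2\le B}\|v_\theta-U\|_\infty$. Define
$$L=(1+B+2H+1/|\beta|)\,e^{|\beta|H(R+2B)/\gamma}.$$

**Algorithm 1: Certified Risk-Sensitive Critic**

1. Set $\theta_1=0$.
2. For $i=1,\dots,n$, draw a rollout. Let $\theta_{i+1}$ be the projection of $\theta_i+\frac{B}{L\sqrt n}\nabla_\theta C_H(v_{\theta_i})$ onto the ball of radius $B$.
3. Set $\bar\theta=n^{-1}\sum_{i\le n}\theta_i$.
4. Let $\bar C$ be the average of $C_H(v_{\bar\theta})$ over $n$ fresh rollouts.
5. Return $\widehat C=\bar C-L\sqrt{2\log(1/\delta)/n}$.

**Theorem 4.** *For every process, feature map, $H$ and $n$, Algorithm 1 satisfies $\Pr(\widehat C>U(s_0))\le\delta$. Given $\varepsilon\in(0,1)$ and $\delta\le1/3$, one can choose $H=O(\log(2/\varepsilon))$ and $n=\mathrm{poly}(1/\varepsilon)\log(1/\delta)$ so that, whenever $\varepsilon_{\rm app}\le\gamma/(4|\beta|)$,*
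$$\mathbb E\,\widehat C\ \ge\ U(s_0)-\frac{8|\beta|}{\gamma}\,\varepsilon_{\rm app}^2-\varepsilon.$$
*The constants and the degree depend only on $\beta,\gamma,R,B$.*

Appendix D proves both theorems. Poor features can make the bound loose, but cannot make it invalid. Since step 4 uses fresh rollouts, the bound also holds for a policy that an actor selected using earlier data.

## 5 Conclusion

We classified nested risk criteria by the cost of certifying them from rollouts. That cost is independent of the state space exactly for the quasi-entropic measures, which lie in a band that closes as $\gamma\to1$. This gives a statistical reason to choose risk-averse exponential utility in safety-critical tasks.

The results determine the dependence on $N$, but not the optimal dependence on $\varepsilon$. Our polynomial degrees are large when $|\beta|R/(1-\gamma)$ is large, and we have not tested the critic empirically. The $\sqrt N$ lower bound does not apply to simulators that can be reset to intermediate states.

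## Appendix A Early Resolution and Quasi-Entropic Risk

Sections A.1–A.3 prove the "only if" part of Theorem 2. There we assume that $\rho$ is continuous and prefers early resolution. Section C.3 proves the converse.

Let $u_b(x)=(e^{bx}-1)/b$ and $u_0(x)=x$. This function is strictly increasing and satisfies
$$u_b(\rho_b(Y))=\mathbb Eu_b(Y),\qquad u_b(x+d)=u_b(x)+e^{bx}u_b(d).\tag{7}$$

### A.1 Favorable Laws

Monotonicity and translation equivariance make $\rho(\sum_iw_i\delta_{y_i})$ 1-Lipschitz in $y$ for the sup-norm. It is therefore jointly continuous in $(w,y)$. Three properties follow from (3).

- **(F1)** A law that stochastically dominates a favorable law is favorable.
- **(F2)** Let $D$ and $D'$ be favorable. Replacing any part of an atom $y$ of $D$ by $y+D'$ gives a favorable law. Starting from $\delta_0$, we see that finite mixtures of favorable laws are favorable.
- **(F3)** Among laws with a fixed number of atoms, favorability is preserved when the weights and positions converge.

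Define
$$I=\{b\in\mathbb R:\ \rho_b(D)\ge0\text{ for every revelation law }D\}.$$
This set is closed, and it contains every number above any of its elements. By (7), $b\in I$ if and only if $F\mapsto u_b(\gamma\rho(F))$ is convex under mixtures.

**Lemma 1 (Amplification).** *If $b\notin I$, then every law $D$ with $\rho_b(D)=0$ is favorable.*

*Proof.* **Step 1 (Small favorable steps).** There is a segment of laws $(F_t)_{t\in[0,1]}$ on which the continuous function $f(t)=u_b(\gamma\rho(F_t))$ is not convex. Hence there are arbitrarily small $a>0$ and points $t$ with
$$f(t-a)+f(t+a)<2f(t).$$
Otherwise the linear interpolants of $f$ on all fine uniform grids would be convex, and so would their limit $f$.

Take the revelation law of $F_t=\frac12F_{t-a}+\frac12F_{t+a}$. By uniform continuity of $t\mapsto\rho(F_t)$ and by (7), for every $\xi>0$ we obtain a favorable law $D_\xi$ on $[-\xi,\xi]$ with $\mathbb E_{D_\xi}u_b<0$.

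**Step 2 (Random walk).** Fix $l<0<h$. Let $X_k$ be the random walk from $0$ with step law $D_\xi$, and let $\tau$ be its exit time from $(l,h)$. Since $D_\xi\ne\delta_0$, $\tau$ is almost surely finite. By (F2) and induction, the law of $X_{k\wedge\tau}$ is favorable.

Put $q_k=\Pr(X_{k\wedge\tau}>l)$. By (F1), $(1-q_k)\delta_l+q_k\delta_{h+\xi}$ is favorable. By (F3), the same holds with $q_k$ replaced by its limit $q=\Pr(X_\tau\ge h)$.

By (7), $u_b(X_{k\wedge\tau})$ is a bounded supermartingale. Therefore $q\,u_b(h)+(1-q)\,u_b(l-\xi)\le0$, that is,
$$q\le q^*_\xi:=\frac{-u_b(l-\xi)}{u_b(h)-u_b(l-\xi)}.$$
By (F1), $(1-q^*_\xi)\delta_l+q^*_\xi\delta_{h+\xi}$ is favorable. Letting $\xi\to0$ shows that the law on $\{l,h\}$ with $\mathbb Eu_b=0$ is favorable.

**Step 3 (General laws).** Every finitely supported law with $\mathbb Eu_b=0$ is a finite mixture of $\delta_0$ and such two-point laws. Now apply (F2). ∎

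### A.2 The Critical Parameter

Let $b\in I$, and decompose the law of $Y$ into point masses. The revelation law is that of $\gamma Y-\gamma\rho(Y)$. Since $\rho_b(\gamma Y)=\gamma\rho_{\gamma b}(Y)$, we get
$$\rho\le\rho_{\gamma b}\qquad(b\in I).\tag{8}$$
If $b\notin I$, apply Lemma 1 to the law of $Y-\rho_b(Y)$ and take $p=1$ in (3). This gives
$$\rho\ge\rho_b\qquad(b\notin I).\tag{9}$$

Every risk measure lies between the minimum and the maximum. If $I=\mathbb R$, then (8) makes $\rho$ the minimum. If $I$ is empty, then (9) makes it the maximum. Both are discontinuous, so $I=[\beta,\infty)$ for a finite $\beta$.

Taking $b=\beta$ in (8) and $b\uparrow\beta$ in (9) gives $\rho_\beta\le\rho\le\rho_{\gamma\beta}$. Strict monotonicity in the parameter gives $\beta\le\gamma\beta$, so $\beta\le0$. If $\beta=0$, then $\rho$ is the mean.

Moreover, every $D$ with $\rho_\beta(D)=0$ is favorable. Indeed, its shift by $-\rho_b(D)$ is favorable for $b<\beta$, and (F3) applies as $b\uparrow\beta$.

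### A.3 The Dual Representation

Suppose $\beta<0$. If $\mu$ is the law of $X=e^{\beta Y}$, put $\Phi(\mu)=e^{\gamma\beta\rho(Y)}$. This defines $\Phi$ on all finitely supported laws on $(0,\infty)$. It has the following properties.

1. It is continuous on each simplex, and it is concave because $\beta\in I$.
2. It is nondecreasing under stochastic dominance, and $\Phi(\delta_x)=x^\gamma$.
3. It does not increase when part of an atom is replaced by a law with the same mean. Such a replacement multiplies $X$ by $e^{\beta d}$, where the law $D$ of $d$ has $\rho_\beta(D)=0$ and is therefore favorable.

Let $\mathcal G$ be the family of positive concave $g$ with $\mathbb E_\nu g\ge\Phi(\nu)$ for all $\nu$. To prove (2), it suffices to find, for each $\mu$, some $g\in\mathcal G$ with $\mathbb E_\mu g\le\Phi(\mu)$.

Let $x_0=\min\operatorname{supp}\mu$. Let $\mathcal X\subset(0,\infty)$ be a finite set containing $\operatorname{supp}\mu$ and $x_0/2$. Choose $0<\eta\le1/|\mathcal X|$ so small that $\mu_{\mathcal X}=(1-\eta)\mu+\eta\operatorname{Unif}(\mathcal X)$ satisfies $\Phi(\mu_{\mathcal X})\le\Phi(\mu)+1/|\mathcal X|$.

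The law $\mu_{\mathcal X}$ is in the relative interior of the simplex on $\mathcal X$, so $\Phi$ has a supporting affine function there. Thus there is $g_{\mathcal X}:\mathcal X\to\mathbb R$ with $\mathbb E_\nu g_{\mathcal X}\ge\Phi(\nu)$ for all $\nu$ on $\mathcal X$, with equality at $\mu_{\mathcal X}$. Point masses give $g_{\mathcal X}(x)\ge x^\gamma$.

Any perturbation of $\mu_{\mathcal X}$ that does not decrease $\Phi$ cannot decrease the expectation of $g_{\mathcal X}$. Moving a small mass upward shows that $g_{\mathcal X}$ is nondecreasing. Moving small masses from two points of $\mathcal X$ to a third between them, while preserving the mean, shows that $g_{\mathcal X}$ is concave on $\mathcal X$. Also,
$$g_{\mathcal X}(x_0)\le\mathbb E_\mu g_{\mathcal X}\le\frac{\Phi(\mu)+1/|\mathcal X|}{1-1/|\mathcal X|}\le2\Phi(\mu)+1.\tag{10}$$
The slope between $x_0/2$ and $x_0$ is at most $2g_{\mathcal X}(x_0)/x_0$. Concavity and monotonicity then give $g_{\mathcal X}(x)\le(2\Phi(\mu)+1)(1+2x/x_0)$ on $\mathcal X$.

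Extend $g_{\mathcal X}$ by zero and order the sets $\mathcal X$ by inclusion. By Tychonoff's theorem, a subnet converges pointwise to a function $g$. Each inequality above involves finitely many points and passes to the limit. Hence $g\in\mathcal G$, and (10) gives $\mathbb E_\mu g\le\Phi(\mu)$. ∎

### A.4 Proof of Corollary 1

All claims hold for the mean, so assume (2).

**(a)** Applying (2) to constants gives $\inf_gg(x)=x^\gamma$. With $X=e^{\beta Y}$, Jensen's inequality gives
$$\mathbb EX^\gamma\le\inf_g\mathbb Eg(X)\le\inf_gg(\mathbb EX)=(\mathbb EX)^\gamma.$$
Taking logarithms and dividing by $\gamma\beta<0$ gives (4). The three Bellman operators are ordered monotone contractions, so their fixed points are ordered.

**(b)** Let $\beta_j$ satisfy (4) at discount $\gamma_j\to1$. Fix a nonconstant $Y$. The unique $b$ with $\rho(Y)=\rho_b(Y)$ lies in $[\beta_j,\gamma_j\beta_j]$. Thus $b/\gamma_j\le\beta_j\le b$. Letting $j\to\infty$ in (4) gives $\rho=\rho_b$.

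**(c)** For $t>0$, $\rho(Y)=\rho(tY)/t$ lies between $\rho_{t\beta}(Y)$ and $\rho_{t\gamma\beta}(Y)$. Let $t\to0$.

**(d)** If $u(y)=y$ for all $y\ge0$ or for all $y\le0$, then $\rho$ is the mean. Otherwise $u'-1$ takes both signs on the set where $u$ is differentiable.

Consider the laws on this set with $\mathbb Eu'=1$. They form a convex family on which $\eta=0$ is optimal, so $\rho=\mathbb Eu$ is affine there. By (2), $e^{\gamma\beta\rho}$ is concave. The exponential of an affine function is concave only if it is constant. Hence $\mathbb Eu$ equals a constant $c$ on this family.

Its one-point and two-point members show that $u-c=k(u'-1)$ at all points of differentiability, for a constant $k$. Since $u$ is nonconstant, $k\ne0$. As $u$ is locally Lipschitz, it is a classical solution of this equation. The conditions $u(0)=0$ and $u(y)\le y$ give $u'(0)=1$, so $u=u_b$ with $b=1/k$. Concavity gives $b<0$. The optimized certainty equivalent of $u_b$ is $\rho_b$. ∎

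## Appendix B Lower Bounds on Certification

**Lemma 2.** *Let $P$ be a kernel, and let $P'$ be a random kernel with $U_{P'}(s_0)<U_P(s_0)-\varepsilon$ surely. If a sound, $\varepsilon$-tight certifier uses $n$ trajectories, then the laws of the sample under $P$ and under $P'$ are at total variation distance at least $1/3$.*

*Proof.* Use the witness for $P$ in both cases. The event $\{\widehat C\ge U_P(s_0)-\varepsilon\}$ has probability at least $2/3$ under $P$. By soundness, it has probability at most $1/3$ under each realization of $P'$. ∎

Below, a *leaf* $y$ is a state that pays $y$ and moves to an absorbing state with reward zero. Its value is $y$. All other states pay zero.

**Proposition 1.** *If $\rho$ is discontinuous, then $n_\rho(N,R,\varepsilon)=\infty$ for all large $N,R$ and small $\varepsilon$.*

*Proof.* There are laws $F_j\to F$ on a finite set with $|\rho(F_j)-\rho(F)|\ge c>0$. Translate this set into $[0,R]$. Let $s_0$ move to a leaf drawn from $F$ or from $F_j$. The two values differ by at least $\gamma c$. For every fixed $n$, the distance between the sample laws tends to zero. Apply Lemma 2 with $\varepsilon<\gamma c$, taking $P$ to be the kernel with the larger value. ∎

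**Proposition 2.** *If $\rho$ does not prefer early resolution, then $n_\rho(N,R,\varepsilon)=\Omega(\sqrt N)$ for all large $R$ and small $\varepsilon$.*

*Proof.* Inequality (3) fails by some $c>0$ for some $G,p,x$ and the revelation law of some $\bar F=\sum_{i=1}^m\lambda_iF_i$. Translating $G$ and $x$ together preserves the failure. Translating all $F_i$ together preserves the revelation law. We may therefore assume that $x=\gamma\rho(\bar F)$ and that $G$ and all $F_i$ are supported on $[0,R]$.

Use $mk$ middle states. With probability $1-p$, $s_0$ moves to a leaf drawn from $G$. Otherwise it moves to a middle state, as follows.

- Under $P$, the middle state is uniform. It moves to a leaf drawn from $\bar F$.
- Under $P_\sigma$, where $\sigma$ is a bijection from $[m]\times[k]$ to the middle states, we draw $i\sim\lambda$ and a uniform $j\in[k]$. The middle state is $\sigma(i,j)$. It moves to a leaf drawn from $F_i$.

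By (1), $U_P(s_0)-U_{P_\sigma}(s_0)=\gamma c$ for every $\sigma$. Draw $\sigma$ uniformly, and suppose $n\le k$.

Under $P$, sampling the middle states without replacement changes the sample law by at most $\binom n2/(mk)$. Call the resulting law $\Lambda$.

Under $P_\sigma$, sampling the indices $j$ without replacement changes the sample law by at most $\binom n2/k$. The pairs $(i,j)$ are then distinct. After averaging over $\sigma$, the observed middle states are a uniform sample without replacement, independent of the types $i$ and of the leaves. The leaves that follow them are independent with law $\bar F$. So the modified law is again $\Lambda$.

The two sample laws are thus within $n^2/k$. For $\varepsilon<\gamma c$, Lemma 2 gives $n\ge\sqrt{k/3}$, which also holds if $n>k$. The process has $mk+O(1)$ states. ∎

**Remark 1 (The witness is necessary).** Suppose certifiers that ignore the witness achieve a cost bounded in $N$ for all $R,\varepsilon$. Then $P$ and $P_\sigma$ can exchange roles in this argument, so (3) holds with equality for all revelation laws. Taking $p=1$ and point masses $F_i$ gives $\rho(\gamma Y)=\gamma\rho(Y)$. Theorem 1 and (4) then give $\rho(Y)=\lim_j\gamma^{-j}\rho(\gamma^jY)=\mathbb EY$.

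## Appendix C Upper Bounds on Certification

### C.1 Quasi-Entropic Measures

**Proposition 3.** *If $\rho$ is $\gamma$-quasi-entropic, then $\mathrm{poly}(1/\varepsilon)\log(1/\delta)$ rollouts give soundness and $\varepsilon$-tightness with error probability $\delta\le1/3$, for any number of states.*

*Proof.* For the mean, apply Hoeffding's inequality to truncated returns. Otherwise assume (2). Put $z=e^{\beta U_{\max}}$ and $Z=e^{\beta U}\in[z,1]$. Equation (1) becomes
$$Z(s)=e^{\beta r(s)}\Phi_s,\qquad \Phi_s:=\inf_{g\in\mathcal G}\mathbb E[g(Z(s'))\mid s]\le1.$$

**The statistic.** The witness assigns to each state a number $\hat z(s)\in[z,1]$ and a function $g_s\in\mathcal G$ with $g_s(z)\le2$. If the witness has any other form, output $0$. Let $g'$ denote the right derivative. On each rollout, set $W_H=1$ and compute backward
$$W_t=e^{\beta r(s_t)}\Big[g_{s_t}(\hat z(s_{t+1}))+g'_{s_t}(\hat z(s_{t+1}))\big(W_{t+1}-\hat z(s_{t+1})\big)\Big].$$

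A positive concave function on $(0,\infty)$ satisfies $0\le xg'(x)\le g(x)$, and $g(x)/x$ is nonincreasing. So each tangent line used here has slope and intercept in $[0,2/z]$. It follows that $0\le W_0\le(4/z)^H$.

Let $\bar W$ be the sample mean of $W_0$. Output
$$\widehat C=\beta^{-1}\log(\bar W+a),\qquad a=(4/z)^H\sqrt{\log(1/\delta)/(2n)}.$$

**Soundness.** Let $w_t(s)=\mathbb E[W_t\mid s_t=s]$. Then $w_H\ge Z$. Tangent lines of $g_s$ are nondecreasing and lie above $g_s$. By the Markov property, $w_{t+1}\ge Z$ implies
$$w_t(s)\ge e^{\beta r(s)}\,\mathbb E[g_s(Z(s'))\mid s]\ge Z(s).$$
Hoeffding's inequality gives $\bar W+a\ge Z(s_0)$ with probability at least $1-\delta$. Since $\beta<0$, this means $\widehat C\le U(s_0)$.

**Tightness.** Fix $\kappa\in(\gamma,1)$, and choose $\lambda\in(0,1)$ with $(1-\lambda^\gamma)/(1-\lambda)<\kappa$. Take $\hat z=Z$. For a small $\eta\in(0,1]$, choose $g_s$ with $\mathbb E[g_s(Z(s'))\mid s]\le(1+\eta)\Phi_s$. Monotonicity gives $g_s(z)\le2$, so this witness is admissible.

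Write $Z'=Z(s')$ and condition on $s$. Translation equivariance of $\rho$ and concavity of $g_s$ give
$$\lambda^\gamma\Phi_s\le\mathbb Eg_s(\lambda Z')\le(1+\eta)\Phi_s-(1-\lambda)\,\mathbb E[Z'g_s'(Z')].$$
For small $\eta$, it follows that $\mathbb E[Z'g_s'(Z')]\le\kappa\Phi_s$. Hence, for $k\ge0$,
$$w_{t+1}\le(1+k)Z\quad\Longrightarrow\quad w_t\le(1+\eta+\kappa k)Z.$$
Starting from $k=1/z$ and taking $\eta$ small enough gives $w_0\le(1+2\kappa^H/z)Z$.

With probability at least $1-\delta$, $\bar W\le w_0(s_0)+a$. On this event,
$$\widehat C\ge U(s_0)-\frac{2(\kappa^H+a)}{|\beta|z}.$$
Choose the least $H\ge1$, and then the least $n$, with $\kappa^H,a\le|\beta|z\varepsilon/4$. Then $H=O(\log(2/\varepsilon))$, and $n$ is as claimed. ∎

### C.2 Continuous Measures

We use the identity test of Valiant and Valiant (2017), amplified by majority vote. For any known law $q$ on $d$ points, $O(\sqrt d\,\eta^{-2}\log(1/\delta))$ independent samples suffice to accept $q$, and to reject any law at total variation distance more than $\eta$ from $q$, with error probability at most $\delta\le1/3$.

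**Proposition 4.** *If $\rho$ is continuous, then $n_\rho(N,R,\varepsilon)=O(\sqrt N)$ for all $R$ and $\varepsilon$.*

*Proof.* Let $\xi=(1-\gamma)\varepsilon/4$, and choose $H\ge1$ with $\gamma^HU_{\max}\le\varepsilon/2$. Let $\mathcal X=\xi\mathbb Z\cap[0,U_{\max}]$. By uniform continuity, there is $\kappa\in(0,1]$ such that laws on $\mathcal X$ within total variation distance $\kappa$ have risks within $\xi$. Put $\eta=\kappa^H/(3H)$. None of these quantities depends on $N$.

**The test.** The witness is a kernel $\widehat P$. Let $\widehat U$ be its nested value, and let $\ell(s)$ be $\widehat U(s)$ rounded down to $\mathcal X$. For each $t<H$, test the law of $(s_t,\ell(s_{t+1}))$ against its law under $\widehat P$, at distance $\eta$ and error probability $1/(3H)$. This takes $O(\sqrt N)$ rollouts. Output $\widehat U(s_0)-\varepsilon$ if all tests accept, and $0$ otherwise.

The witness $\widehat P=P$ gives tightness. If one of the $H$ distances exceeds $\eta$, the output is $0$ with probability at least $2/3$. For soundness, it remains to show that $U(s_0)\ge\widehat U(s_0)-\varepsilon$ when all the distances are at most $\eta$.

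**Good states.** Let $K_s$ and $\widehat K_s$ be the laws of $\ell(s')$ given $s$ under $P$ and $\widehat P$. The laws of $s_t$ under the two kernels are also within $\eta$. The triangle inequality therefore gives
$$\mathbb E_P\,\mathrm{TV}(K_{s_t},\widehat K_{s_t})\le2\eta.$$
Call every state $H$-good. For $t<H$, call $s$ *$t$-good* if
$$\mathrm{TV}(K_s,\widehat K_s)+P\big(s'\text{ is not }(t+1)\text{-good}\mid s\big)\le\kappa.$$
Let $p_t$ be the probability under $P$ that $s_t$ is not $t$-good. Markov's inequality gives $p_t\le(2\eta+p_{t+1})/\kappa$. Hence $p_0\le2\eta H\kappa^{-H}<1$. Since $s_0$ is deterministic, it is $0$-good.

**Backward induction.** Put $e_H=U_{\max}$ and $e_t=\gamma(e_{t+1}+2\xi)$. We claim that $U\ge\widehat U-e_t$ on $t$-good states. This is clear for $t=H$.

Let $s$ be $t$-good and draw $s'\sim P(\cdot\mid s)$. Let $Y=\ell(s')$ if $s'$ is $(t+1)$-good, and $Y=0$ otherwise. Then $U(s')\ge Y-e_{t+1}$, and the law of $Y$ is within $\kappa$ of $\widehat K_s$. Therefore
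$$U(s)\ge r(s)+\gamma\big(\rho(\widehat K_s)-\xi-e_{t+1}\big)\ge\widehat U(s)-\gamma(2\xi+e_{t+1}).$$
This proves the claim. Finally, $e_0\le\gamma^HU_{\max}+2\xi/(1-\gamma)\le\varepsilon$. ∎

### C.3 Proofs of Theorems 1 and 2

If $\rho$ is $\gamma$-quasi-entropic, Proposition 3 bounds $n_\rho$ uniformly in $N$. Propositions 1 and 2 then show that $\rho$ is continuous and prefers early resolution. Together with Sections A.1–A.3, this proves Theorem 2. It also shows that the three cases of Theorem 1 are disjoint.

Proposition 3 gives case 1, and Proposition 1 gives case 3. In case 2, Theorem 2 shows that $\rho$ does not prefer early resolution. Propositions 2 and 4 then give the matching bounds. ∎

## Appendix D Guarantees of the Certified Critic

### D.1 Proof of Theorem 3

**Change of measure.** By (1),
$$Q(s'\mid s)=P(s'\mid s)\exp\Big(\frac\beta\gamma\big(r(s)+\gamma U(s')-U(s)\big)\Big)$$
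is a transition kernel with the same support as $P$. Its likelihood ratio over the first $t$ transitions is $e^{\beta M_t(U)}$.

Put $\Delta_j=v(s_j)-U(s_j)$ and $A_t=M_t(v)-M_t(U)$. Then $\mathbb E_Pe^{\beta M_t(v)}=\mathbb E_Qe^{\beta A_t}$, and
$$\gamma A_t=\sum_{j<t}(\gamma\Delta_{j+1}-\Delta_j)=\gamma\Delta_t-\Delta_0-(1-\gamma)\sum_{j=1}^{t-1}\Delta_j.\tag{11}$$
Since $\Pr(T>j)=\gamma^j$, on every trajectory
$$\gamma\,\mathbb E_TA_T=\sum_{j\ge0}\gamma^j(\gamma\Delta_{j+1}-\Delta_j)=-\Delta_0.\tag{12}$$
By Tonelli's theorem, $\mathbb E\,C(v)=v(s_0)+(\gamma/\beta)\,\mathbb E_{Q,T}[e^{\beta A_T}-1]$. Combining this with (12) gives the exact identity
$$U(s_0)-\mathbb E\,C(v)=\frac\gamma{|\beta|}\,\mathbb E_{Q,T}\,\psi(\beta A_T).\tag{13}$$

**Lower bound.** Jensen's inequality in $T$ and (12) give the first claim. The right side of (13) vanishes if and only if $A_t=0$ almost surely for all $t$. This means $\Delta_j=\gamma\Delta_{j+1}$ for all $j$. Since the $\Delta_j$ are bounded, they are all zero.

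**Upper bound.** Let $x=|\beta|\,\|v-U\|_\infty/\gamma\le1/4$. By (11),
$$|\beta A_T|\le x\big(2+(1-\gamma)(T-1)\big).$$
Since $\gamma\le e^{-(1-\gamma)}$, the variable $(1-\gamma)(T-1)$ is stochastically dominated by a unit exponential variable. Using $\psi(y)\le\psi(|y|)$, we obtain
$$\mathbb E\,\psi(\beta A_T)\le\frac{e^{2x}}{1-x}-1-3x\le8x^2.$$
For the last step, the middle expression is a power series with nonnegative coefficients that starts at $x^2$. Its ratio to $x^2$ is below $7.2$ at $x=1/4$. Substituting in (13) completes the proof. ∎

### D.2 Proof of Theorem 4

**Truncation.** Repeat the argument above with $T\wedge H$ in place of $T$ and with $\Delta_H=-U(s_H)$. The right side of (12) becomes $\gamma^H\Delta_H-\Delta_0$. Hence
$$U(s_0)-\mathbb E\,C_H(v)=\gamma^H\,\mathbb E_QU(s_H)+\frac\gamma{|\beta|}\,\mathbb E_{Q,T}\,\psi(\beta A_{T\wedge H})\ \ge\ 0.\tag{14}$$

Suppose $x\le1/4$ as in Section D.1. The event $\{T<H\}$ contributes at most $8|\beta|\,\|v-U\|_\infty^2/\gamma$ to the last term. The event $\{T\ge H\}$ has probability $\gamma^{H-1}$. On it, (11) gives
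$$\psi(\beta A_H)\le e^{|\beta A_H|}\le e^{|\beta|U_{\max}+1/4}\,\gamma^{-(H-1)/4}.$$
Using also $U_{\max}\le e^{|\beta|U_{\max}}/|\beta|$, we get
$$U(s_0)-\mathbb E\,C_H(v)\le\frac{8|\beta|}\gamma\|v-U\|_\infty^2+\frac{3e^{|\beta|U_{\max}}}{|\beta|}\,\gamma^{3H/4}.\tag{15}$$

**Soundness.** For $\|\theta\|_2\le B$ and $t\le H$, we have $|M_t(v_\theta)|\le H(R+2B)/\gamma$ and $\|\nabla_\theta M_t(v_\theta)\|_2\le2H/\gamma$. So $L$ bounds both $|C_H(v_\theta)|$ and $\|\nabla_\theta C_H(v_\theta)\|_2$. Condition on $\bar\theta$. Hoeffding's inequality on the fresh rollouts, together with (14), gives $\Pr(\widehat C>U(s_0))\le\delta$.

**Accuracy.** The function $f(\theta)=\mathbb E\,C_H(v_\theta)$ is concave, and each rollout gives an unbiased gradient of norm at most $L$. The standard bound for averaged projected stochastic gradient steps (Nemirovski et al., 2009) gives $\mathbb Ef(\bar\theta)\ge\max_{\|\theta\|_2\le B}f(\theta)-BL/\sqrt n$. Applying (15) to the best linear approximation of $U$ yields
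$$\mathbb E\,\widehat C\ge U(s_0)-\frac{8|\beta|}\gamma\varepsilon_{\rm app}^2-\frac{3e^{|\beta|U_{\max}}}{|\beta|}\,\gamma^{3H/4}-\frac{L\big(B+\sqrt{2\log(1/\delta)}\big)}{\sqrt n}.$$
Choose the least $H\ge1$, and then the least $n$, that make each of the last two terms at most $\varepsilon/2$. Then $H=O(\log(2/\varepsilon))$, so $L$ is polynomial in $1/\varepsilon$, and $n$ is as claimed. ∎
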